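\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Multichannel Deconvolution with Unknown Long-Range Dependence: How Many Channels Does Adaptation Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study periodic deconvolution from a fixed number of independent channels with Gaussian errors and known regular-smooth kernels whose degree of ill-posedness is $\nu$. The covariance matrices are unknown, and only their largest eigenvalues are bounded, through unknown memory parameters. At least $k$ unidentified channels have memory parameter at most $d$. We ask whether one estimator, knowing neither the smoothness nor the dependence, can attain the minimax $L^2$-rate for all $d$ within a logarithmic factor.

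For $\nu>1/2$ and stationary errors, this is possible over the Besov scale if and only if $k\ge2\nu+1$. Without stationarity, it is possible over the Besov balls with $p\ge2$ if and only if $k\ge4\nu+1$, and no $k$ suffices for all $p\ge1$. For $k\ge3$ and $p\ge2$ we determine, in both settings, all the rate exponents that a single estimator can attain. Below the critical number of channels the price of adaptation is a power of the sample size. The upper bounds are attained by explicit wavelet estimators that calibrate their thresholds on the $k$ most concordant channels.

\medskip\noindent
{\bf AMS Subject Classifications:} 62G05 (primary), 62G20, 62M10 (secondary)

\medskip\noindent
{\bf Keywords and Phrases:} adaptivity, anti-concentration, Besov spaces, long-range dependence, Meyer wavelets, multichannel deconvolution, Toeplitz matrices, unknown covariance.
\end{abstract}

\section{Introduction}

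A real periodic function $f\in L^2(T)$, $T=[0,1]$, is to be recovered from
\begin{equation}\label{model}
y(u_l,t_i)=\int_T g(u_l,t_i-x)f(x)\,dx+\xi_{li},\qquad l=1,\dots,M,\quad i=1,\dots,N.
\end{equation}
Here $t_i=i/N$, $N=2^J\to\infty$, and the number $M$ of channels is fixed. The vectors $(\xi_{li})_{i\le N}$ are independent for different $l$, centered and Gaussian, with unknown covariance matrices $\Sigma^{(l)}$.

\medskip\noindent
{\bf Assumption A1.} For a constant $K\ge2$ and numbers $d_l\in[0,1/2]$, none of them known,
\begin{equation}\label{A1}
\lambda_{\max}(\Sigma^{(l)})\le KN^{2d_l},\qquad l=1,\dots,M.
\end{equation}

\noindent
{\bf Assumption A2.} The kernels are real and known. For some $\nu>0$, their Fourier coefficients satisfy $|g_m(u_l)|\asymp(1+|m|)^{-\nu}$ for all $m$ and $l$.

\medskip
Multichannel deconvolution with independent errors was studied by De Canditiis and Pensky (2006) and Pensky and Sapatinas (2010). Benhaddou, Kulik, Pensky and Sapatinas (2014), cited below as BKPS, proposed to describe long-range dependence (LRD) through the eigenvalues of $\Sigma^{(l)}$, so that no particular model of dependence is needed. For fixed $M$, their rates are the classical ones with $N$ replaced by $N^{1-2\min_l d_l}$. Their estimator adapts to the smoothness of $f$, but its weights and thresholds require the $d_l$. Kulik, Sapatinas and Wishart (2015) obtained faster rates when the errors are specifically fractional Brownian motions. Benhaddou (2018, 2026) treated noisy kernels and random designs. We know of no earlier result on adaptation to both the smoothness and the covariances under \eqref{A1} alone.

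The difficulty is that correlated noise can look like a signal. For deterministic ill-posed problems, Bakushinskii (1984) showed that no convergent regularization method can dispense with the noise level. Bauer and Rei\ss{} (2008) avoid this obstacle by an average-case analysis, and Harrach, Jahn and Potthast (2020) by letting the number of identically distributed replicates tend to infinity. In \eqref{model} there are only a few channels, and they need not be identically distributed. Estimation of a common finite-dimensional mean from such data has been studied by Chierichetti {\it et al.}\ (2014) and Diakonikolas {\it et al.}\ (2025), but no regularization parameter has to be chosen there.

The purpose of this paper is to find out how many channels can replace knowledge of the noise. Suppose that at least $k$ of the $d_l$ do not exceed $d$, and put
\begin{equation}\label{r}
n_d=N^{1-2d},\qquad
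r=\begin{cases}2(k-1)&\text{for stationary errors},\\ k-1&\text{for general errors}.\end{cases}
\end{equation}
For $k\ge3$ we construct an estimator whose risk on the Besov balls with $p\ge2$ and smoothness $s>(1/2-\nu)_+$ is, within a logarithmic factor, at most
\begin{equation}\label{headline}
n_d^{-s/(s+\nu+\max\{1/2,\ 2\nu/r\})}.
\end{equation}
This is the minimax rate exactly when $r\ge4\nu$. When $r<4\nu$, any improvement of the exponent at one value of $s$ forces a polynomial loss at all large $s$. Theorem~\ref{th:main} describes every possible trade-off of this kind. With known noise, finitely many extra channels of the same quality change only constants. With unknown noise, they change the exponent.

Section~2 discusses Assumption A1 and the role of stationarity. Section~3 defines the estimators. Lower bounds are given in Section~4, and upper bounds, with the resulting characterization, in Section~5. Sections~6 and~7 contain examples and a discussion. All proofs are in Section~8.

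\section{Covariance Matrices with Long-Range Dependence}

The bound $\lambda_{\max}=O(N^{2d})$ holds for every stationary sequence with spectral density $O(|\omega|^{-2d})$, $0\le d<1/2$, including fractional ARIMA and fractional Gaussian noise (BKPS, Section~2). For $d>0$, summing rows shows that it also holds, without stationarity, if the covariances are $O((1+|i-i'|)^{2d-1})$.

BKPS assume in addition that $\lambda_{\min}$ is of order $N^{2d}$, and Lemma~1 of arXiv:1305.0274 asserts this for the same examples. That half of the lemma fails for $d>0$, because the smallest eigenvalue cannot exceed a diagonal entry. We therefore keep only the upper bound. The distinction matters for adaptation: under \eqref{A1}, the noise at one frequency says nothing about the noise at another.

For $1\le k\le M$ and $0\le d<1/2$, let $\mathcal G_k(d)$ be the set of all $(\Sigma^{(1)},\dots,\Sigma^{(M)})$ that satisfy \eqref{A1} with $d_l\le d$ for at least $k$ values of $l$. Let $\mathcal T_k(d)$ be the subset in which all the matrices are Toeplitz. We call these the {\it general case} and the {\it stationary case}, and define $r$ by \eqref{r}. Throughout, $L=\ln N$.

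The only consequence of stationarity that we use is the following lemma.

\begin{lemma}\label{lem:toep}
Let $(\xi_i)_{i\le N}$ be centered Gaussian with a Toeplitz covariance matrix, and let $z_m=N^{-1}\sum_i\xi_ie^{-2\pi\ii mt_i}$. For $\lambda>0$ put
$$
Q=\sup_{w_0,\dots,w_{N/2}\in\mathbb C}\PP\big(|z_m-w_m|\le\lambda\ \text{ for }0\le m\le N/2\big).
$$
If $N$ exceeds an absolute constant, then either $Q\le e^{-L^2}$, or
$$
\EE\Big|\sum_{0<|m|<N/2}\phi_mz_m\Big|^2\le C\lambda^2\Big(L^2+\frac{L^7\max_m|\phi_m|^2}{Q}\Big)\quad\text{whenever }\sum_m|\phi_m|^2\le1.
$$
The constant $C$ is absolute.
\end{lemma}

\section{The Estimation Algorithm}

Let $\{1,\psi_{ja}:j\ge0,\ 0\le a<2^j\}$ be the periodized Meyer basis. The Fourier coefficients $\psi_{mja}$ of $\psi_{ja}$ vanish unless $2^j/3\le|m|\le2^{j+2}/3$, and $|\psi_{mja}|\le2^{-j/2}$. Channel $l$ estimates the Fourier coefficient $f_m$ by
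$$
\hat f^{(l)}_m=\frac1{Ng_m(u_l)}\sum_{i=1}^Ny(u_l,t_i)e^{-2\pi\ii mt_i}.
$$
For $0\le j\le J-2$, define vectors in $\RR^{2^j}$ by
$$
X_{lj}=2^{-j\nu}\Big(\sum_m\hat f_m^{(l)}\overline{\psi_{mja}}\Big)_a,\qquad
\theta_j=2^{-j\nu}\big(\ip{f}{\psi_{ja}}\big)_a .
$$
Fix $3\le k\le M$ and $\beta\in(0,1]$. The default choice is $\beta=1$. Smaller values favor rough functions over smooth ones.

\medskip\noindent
{\bf Step 1: calibration.} For a set $I$ of $k$ channels, let $\lambda_I$ be the largest of the numbers
\begin{equation}\label{disc}
\frac{|\hat f_m^{(l)}-\hat f_m^{(l')}|}{(1+m)^{\nu}},\qquad
\|X_{lj}-X_{l'j}\|_\infty,\qquad
\frac{|\ip{X_{lj}-X_{l'j}}{X_{l''j}}|}{\|X_{l''j}\|}
\end{equation}
over distinct $l,l',l''\in I$, $0\le m\le N/2$ and $0\le j\le J-2$, with $0/0=0$. Let $\hat I$ minimize $\lambda_I$, and put $\hat l=\min\hat I$. Let $\hat\lambda$ be the smallest element of $\Lambda=\{2^iN^{-1/2}:i=0,1,\dots\}$ that is at least $\lambda_{\hat I}$.

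\medskip\noindent
{\bf Step 2: thresholding.} Put
\begin{equation}\label{thr}
\tau_j(\lambda)=L^3\max\Big\{\lambda,\ 2^{-j/2}\big(2^{2j\nu}\lambda^r\big)^{1/(r-2+2\beta)}\Big\},\qquad \hat\tau_j=\tau_j(\hat\lambda).
\end{equation}
In the general case, let $V_j=X_{\hat lj}\,\II(\|X_{\hat lj}\|>2^{j/2}\hat\tau_j)$ and $h_j=2^j$. In the stationary case, let $V_j$ be the result of soft thresholding each coordinate of $X_{\hat lj}$ at $\hat\tau_j$, and let $h_j$ be the number of its nonzero coordinates.

\medskip\noindent
{\bf Step 3: veto.} Set $\hat\theta_j=0$ if at least two channels $l\notin\hat I$ satisfy
$$
|\ip{X_{lj}}{V_j}|\le h_j^{1/2}\,\hat\tau_j\,\|V_j\|,
$$
and $\hat\theta_j=V_j$ otherwise. The estimator is
\begin{equation}\label{est}
\hat f_\beta=\hat f_0^{(\hat l)}+\sum_{j=0}^{J-2}2^{j\nu}\sum_a\hat\theta_{ja}\psi_{ja}.
\end{equation}

It uses neither the smoothness of $f$, nor $K$, nor the $d_l$. Selecting the tightest group is the idea of the shortest-gap estimator of Chierichetti {\it et al.}\ (2014). Cross-products of several instruments were used to assess their precision by Grubbs (1948). Step~2 follows the wavelet deconvolution scheme of Johnstone {\it et al.}\ (2004). Step~3 guards against $k$ noisy channels that agree by accident.

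\section{Lower Bounds for the $L^2$-Risk}

Let $B^s_{p,q}(A)$, $1\le p,q\le\infty$, be the periodic Besov ball defined by
$$
|f_0|+\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\ip f{\psi_{ja}})_a\big\|_p\Big)_{j\ge0}\Big\|_q\le A .
$$
Put
$$
s^*=s-\Big(\frac1p-\frac12\Big)_+,\qquad \kappa=\frac{s^*}{s^*+\nu},\qquad
\rho_0=\min\Big\{\frac{2s}{2s+2\nu+1},\ \kappa\Big\}.
$$
{\it All balls below are assumed to satisfy $s^*>(1/2-\nu)_+$}, which makes the blurred signals continuous. For $p\ge2$ one has $\rho_0=2s/(2s+2\nu+1)$. Write
$$
R(\tilde f,\mathcal F,d)=\sup_{f\in\mathcal F}\ \sup_{(\Sigma^{(l)})}\ \EE\|\tilde f-f\|^2,
$$
where the inner supremum is over $\mathcal G_k(d)$ or $\mathcal T_k(d)$, according to the case.

Both classes contain the choice $\Sigma^{(l)}=N^{2d}\mathrm{Id}$ for all $l$. The lower bound for independent errors (Pensky and Sapatinas, 2010; BKPS, Theorem~1) therefore gives, for some $c>0$,
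\begin{equation}\label{bench}
\inf_{\tilde f}R(\tilde f,B^s_{p,q}(A),d)\ge c\,n_d^{-\rho_0}.
\end{equation}
This is the benchmark, and it applies even when the covariances are known. The next result measures the additional cost of not knowing them.

\begin{theorem}\label{th:low}
Let Assumption A2 hold, $1\le k\le M$ and $0<d<1/2$. In the stationary case, assume $p\ge2$. There is $c>0$ such that, for large $N$, every estimator $\tilde f$ satisfies at least one of
$$
R(\tilde f,B^s_{p,q}(A),0)\ge c\,n_d^{-\kappa},\qquad
R(\tilde f,\{0\},d)\ge c\,n_d^{-\kappa}N^{-rd}.
$$
\end{theorem}

\begin{corollary}\label{cor:trade}
In the setting of Theorem~\ref{th:low}, suppose that $R(\tilde f,B^s_{p,q}(A),0)\le N^{-\rho+o(1)}$. Suppose also that, for some $\beta>\kappa$, one has $R(\tilde f,\{0\},d)\le n_d^{-\beta+o(1)}$ for all $d\in(0,1/2)$. Then
$$
\rho\le\frac{r\kappa}{r+2(\beta-\kappa)}.
$$
\end{corollary}

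\begin{remark}{\rm
Theorem~\ref{th:low} is a constrained risk inequality in the spirit of Lepski (1990) and Brown and Low (1996). For $p\ge2$, the errors in its proof are white noise plus at most one faint sinusoid with a Gaussian amplitude in each channel. Their covariances are $O((1+|i-i'|)^{2d-1})$. The obstruction is thus present under the customary bound on the decay of correlations.}
\end{remark}

\section{Upper Bounds for the $L^2$-Risk}

In the general case, the place of Lemma~\ref{lem:toep} is taken by the following statement. It says that $k$ noise vectors can imitate a common signal only through $k-1$ separate coincidences, whatever the dimension and the covariances.

\begin{lemma}\label{lem:gram}
Let $X_1,\dots,X_k$, $k\ge3$, be independent Gaussian vectors in a Euclidean space, with means of norm at most $D/(16k)$, where $D>0$. The event that
$$
D\le\|X_1\|\le2D,\qquad \|X_l-X_1\|\le\frac{\|X_1\|}{16k},\qquad |\ip{X_l-X_{l'}}{X_{l''}}|\le\lambda\|X_{l''}\|
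$$
for all distinct $l,l',l''$ has probability at most $C(L\lambda/D)^{k-1}+Ce^{-L^2/4}$. The constant $C$ depends only on $k$.
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumption A2 hold, $3\le k\le M$ and $0<\beta\le1$. In both cases, for large $N$ and all $d\in[0,1/2)$,
\begin{equation}\label{up}
R(\hat f_\beta,B^s_{p,q}(A),d)\le C(\ln N)^Cn_d^{-\rho},\qquad
\rho=\min\Big\{\beta,\ \frac{2s^*}{2s^*+2\nu+1},\ \frac{r\kappa}{r+2(\beta-\kappa)}\Big\},
\end{equation}
with $C$ independent of $N$ and $d$. In the stationary case with $\beta=1$ and $k\ge2\nu+1$, the bound holds with $\rho=\rho_0$ for all $p\ge1$.
\end{theorem}

Let $\rho(s)\ge0$ be a function of $s>(1/2-\nu)_+$. Call it {\it attainable} if a single sequence of estimators satisfies $R(\tilde f,B^s_{p,q}(A),d)\le n_d^{-\rho(s)+o(1)}$ for all such $s$ and all $p\ge2$, $q\ge1$, $A>0$ and $d\in[0,1/2)$. The lower and upper bounds combine into our main result.

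\begin{theorem}\label{th:main}
Let Assumption A2 hold and $3\le k\le M$. In both cases, a function $\rho$ with $\beta=\sup_s\rho(s)>0$ is attainable if and only if
\begin{equation}\label{front}
\rho(s)\le\frac{s}{s+\nu+\max\big\{\tfrac12,\ \tfrac2r\,[\beta(s+\nu)-s]\big\}}\qquad\text{for all }s .
\end{equation}
It is then attained, within a logarithmic factor, by $\hat f_\beta$.
\end{theorem}

Taking $\beta=1$ gives \eqref{headline}. Say that {\it full adaptation} over a family of balls is possible if one estimator has risk $n_d^{-\rho_0+o(1)}$ on each of them for every $d\in[0,1/2)$.

\begin{corollary}\label{cor:main}
Let Assumption A2 hold with $\nu>1/2$, and let $1\le k\le M$.
\begin{itemize}
\item[(a)] In the stationary case, full adaptation over all Besov balls is possible if and only if $k\ge2\nu+1$. The condition is already necessary for the balls with $p\ge2$.
\item[(b)] In the general case, full adaptation over the balls with $p\ge2$ is possible if and only if $k\ge4\nu+1$. Over all balls it is impossible for every $k$.
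\end{itemize}
Whenever it is possible in (a) or (b), $\hat f_1$ achieves it within a logarithmic factor.
\end{corollary}

\section{Illustrative Examples}

\begin{example}{\rm
A detector with an exponential response and time constant $u_l>0$ has $g_m(u_l)=(1+2\pi\ii mu_l)^{-1}$, so $\nu=1$. For $p\ge2$, full adaptation requires $k=3$ if the errors are stationary, and $k=5$ if they need not be. In the latter case, \eqref{headline} gives the exponents $s/(s+2)$, $s/(s+5/3)$ and $s/(s+3/2)$ for $k=3,4,5$.}
\end{example}

\begin{example}{\rm
Suppose that the source $f$ in $v-u_lv''=f$ is to be recovered from noisy values of the periodic solution $v$, where $u_l>0$. Then $g_m(u_l)=(1+4\pi^2m^2u_l)^{-1}$ and $\nu=2$. The critical values of $k$ are $5$ and $9$.

Fewer channels still allow adaptation over a bounded range. Apply Theorem~\ref{th:main} to the function equal to $\rho_0$ on $[s_0,s_1]$ and to zero elsewhere. It is attainable if and only if
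$$
\frac{2s_1}{2s_1+2\nu+1}\le\frac{s_0+r/4}{s_0+\nu}.
$$
With three stationary channels, for instance, one can adapt over $[1,s_1]$ exactly when $s_1\le5$.}
\end{example}

\section{Discussion}

The threshold $r=4\nu$ has a simple explanation. At frequencies of order $2^j$, a minimax estimator must keep a signal whose norm is much larger than $2^{j/2}$ times the noise level. Noise in $k$ channels imitates such a signal if the $k$ amplitudes agree to relative precision $2^{-j/2}$. This has probability of order $2^{-j(k-1)/2}$. Under stationarity the phases are random and must agree too, which squares the probability. Deconvolution multiplies the resulting loss by $2^{2j\nu}$, so the accident is harmless exactly when $r/2\ge2\nu$.

The results concern the expected loss, and the worst case over the covariance class. For a particular member of the class, such as fractional Gaussian noise, faster rates are available. We have not treated growing $M$, super-smooth kernels or box-car kernels, and we give no upper bounds for $k\le2$. For $p<2$ we have not described all attainable exponents. There is one further case in which the bounds meet for every $p$: general errors with $3\le k\le4\nu+1$ and $\beta=1$. There Theorem~\ref{th:up} and Corollary~\ref{cor:trade} both give \eqref{headline} with $s^*$ in place of $s$.

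\section{Proofs}

\subsection{Proof of the Statement in Section 2}

{\bf Proof of Lemma~\ref{lem:toep}.}
Put $x_i=(i-(N+1)/2)/N$. By the Carath\'eodory--Toeplitz theorem, there is a finite measure $\mu$ on $[0,N/2]$ with $\EE\xi_i\xi_{i'}=\int\cos(2\pi\omega(x_i-x_{i'}))\,d\mu(\omega)$. Up to a factor of modulus one, $z_m=c_m-\ii s_m$, where
$$
c_m=N^{-1}\sum_i\xi_i\cos(2\pi mx_i),\qquad s_m=N^{-1}\sum_i\xi_i\sin(2\pi mx_i).
$$
The grid $(x_i)$ is symmetric about zero, so the families $(c_m)$ and $(s_m)$ are independent. Their covariances are $\int H^+_mH^+_{m'}d\mu$ and $\int H^-_mH^-_{m'}d\mu$, where
$$
H_m^\pm(\omega)=\tfrac12\big[\mathcal D(\omega-m)\pm\mathcal D(\omega+m)\big],\qquad
\mathcal D(\omega)=\frac{\sin\pi\omega}{N\sin(\pi\omega/N)} .
$$
For $0<m<N/2$, the addition formulas give
\begin{equation}\label{H}
H_m^+=\gamma\,\mathcal D(\omega-m),\quad H_m^-=(1-\gamma)\mathcal D(\omega-m),\quad
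\gamma=\frac{\tan(\pi\omega/N)}{\tan(\pi\omega/N)+\tan(\pi m/N)}.
\end{equation}
For $0\le m\le N/2$ define the cell $\Delta_m=[m-\frac12,m+\frac12)\cap[0,N/2]$. Let $\chi(\omega)=\min\{1,\omega,N/2-\omega\}$, $\mu_m=\int_{\Delta_m}\chi^2d\mu$ and $\mu^*=\max_m\mu_m$.

\smallskip
{\it The heaviest cell.} By \eqref{H}, there is an absolute $c_0>0$ with $H_m^\pm\ge c_0$ on $\Delta_m$ for $0<m<N/2$. On $\Delta_0$ we have $H_0^+=\mathcal D(\omega)\ge c_0$ and $H_1^-\ge c_0\chi$. On $\Delta_{N/2}$ we have $H^-_{N/2}=\mathcal D(\omega-N/2)\ge c_0$ and $H^+_{N/2-1}\ge c_0\chi$. Hence some $c_m$ and some $s_{m'}$ have variance at least $c_0^2\mu^*$. They are independent, and the event defining $Q$ confines each to an interval of length $2\lambda$. Therefore
\begin{equation}\label{mustar}
Q\mu^*\le C\lambda^2 .
\end{equation}

{\it Many heavy cells.} Call a cell heavy if $\mu_m>B^2\lambda^2$, where $B$ is a large absolute constant. Suppose that more than $L^5$ cells are heavy. Choose a set $S$ of $\lceil L^2\rceil$ heavy indices in $(0,N/2)$ that are at least $L^{5/2}$ apart. For distinct $m,m'\in S$, \eqref{H} gives $|H_m^+|\le CL^{-5/2}$ on $\Delta_{m'}$. So, for any real unit vector $(\alpha_m)_{m\in S}$ and large $N$,
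$$
\Var\sum_{m\in S}\alpha_mc_m\ge B^2\lambda^2\sum_{m\in S}\Big(\frac{c_0^2\alpha_m^2}2-\frac{C|S|}{L^{5}}\Big)\ge\frac{c_0^2B^2\lambda^2}4 .
$$
Bounding the density of $(c_m)_{m\in S}$ gives $Q\le(C/B)^{|S|}\le e^{-L^2}$.

\smallskip
{\it Few heavy cells.} Now suppose that at most $L^5$ cells are heavy. Let $W(x)=(1+\operatorname{dist}(x,N\mathbb Z))^{-1}$. For $0<|m|<N/2$ we have $|\mathcal D(\pm\omega-m)|\le C\chi(\omega)W(\pm\omega-m)$; in the two end cells this follows from $|\sin\pi\omega|\le\pi\chi(\omega)$. The sum of $W$ over $N$ consecutive unit steps is $O(L)$. By the spectral representation and the Cauchy--Schwarz inequality,
$$
\EE\Big|\sum_m\phi_mz_m\Big|^2\le\frac12\sum_\pm\int\Big(\sum_m|\phi_m||\mathcal D(\pm\omega-m)|\Big)^2d\mu\le CL\sum_{m'}\mu_{m'}a_{m'},
$$
where $a_{m'}=\sum_\pm\sum_m|\phi_m|^2W(\pm m'-m)$. We have $\sum_{m'}a_{m'}\le CL$ and $a_{m'}\le CL\max|\phi_m|^2$. The cells that are not heavy thus contribute at most $CL^2\lambda^2$, and the heavy ones at most $CL^7\mu^*\max|\phi_m|^2$. It remains to apply \eqref{mustar}. \hfill$\Box$

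\subsection{Proofs of the Lower Bounds}

{\bf Proof of Theorem~\ref{th:low}.}
Let $e=1$ in the general case and $e=2$ in the stationary case, so that $r=e(k-1)$. Choose $j$ with $2^j\asymp n_d^{1/(2s^*+2\nu)}$; then $2^j=o(N)$. Put $\delta=c_1n_d^{-\kappa/2}\asymp c_12^{-js^*}$.

Let $\varphi_1(t)=\sqrt2\cos(2\pi2^jt)$ if $p\ge2$, and $\varphi_1=\psi_{j0}$ if $p<2$. If $e=2$, let $\varphi_2(t)=\sqrt2\sin(2\pi2^jt)$. These functions have Besov norm $O(2^{js^*})$. For small $c_1$, therefore,
$$
f_w=\delta\sum_{a\le e}w_a\varphi_a\in B^s_{p,q}(A)\quad\text{and}\quad\|f_w\|\ge\delta\qquad\text{for all }w\in[1,2]^e.
$$

Let $v_{la}\in\RR^N$ be the vector of values of $g(u_l,\cdot)*\varphi_a$ at the points $t_i$. Then $\delta^2\|v_{la}\|^2\asymp\delta^2N2^{-2j\nu}\asymp c_1^2N^{2d}$. Put
$$
\Gamma_l=\mathrm{Id}+\delta^2\sum_{a\le e}v_{la}v_{la}^T .
$$
If $e=2$, the vectors $v_{l1}$ and $v_{l2}$ sample a cosine and a sine with the same amplitude and phase. They are orthogonal and have equal norms, and $\Gamma_l$ is Toeplitz. In both cases $\lambda_{\max}(\Gamma_l)\le2N^{2d}$ for small $c_1$.

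Under $P_0$, let $f=0$ and $\Sigma^{(l)}=\Gamma_l$ for all $l$. Under $P_w$, let $f=f_w$, with $\Sigma^{(l)}=\mathrm{Id}$ for $l\le k$ and $\Sigma^{(l)}=\Gamma_l$ for $l>k$. Then $P_w$ is covered by the first risk in the theorem and $P_0$ by the second. Let $\bar P=\int_{[1,2]^e}P_w\,dw$.

Let $Y_l\in\RR^e$ have coordinates $\ip{y(u_l,\cdot)}{v_{la}}/(\delta\|v_{la}\|^2)$. The components of the data orthogonal to the $v_{la}$ are independent of $Y=(Y_l)$ and have the same law under all these measures. Put $\eta_l=(\delta\|v_{l1}\|)^{-1}\asymp N^{-d}$. The $Y_l$ are independent Gaussian vectors:
\begin{itemize}
\item under $P_0$, with mean $0$ and covariance $(1+\eta_l^2)\mathrm{Id}$;
\item under $P_w$, with mean $w$ and covariance $\eta_l^2\mathrm{Id}$ for $l\le k$, and $(1+\eta_l^2)\mathrm{Id}$ for $l>k$.
\end{itemize}

The $\bar P$-density of $Y$ is at most $CN^{rd}$. To see this, bound the densities of $Y_2,\dots,Y_M$ by their maxima and integrate that of $Y_1$ over $w$. Choose a fixed cube $\mathcal C$ with $\bar P(Y\in\mathcal C)\ge3/4$. The $P_0$-density of $Y$ is bounded below on $\mathcal C$. Hence every event $\mathcal E$ satisfies
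$$
P_0(\mathcal E)\ge cN^{-rd}\big(\bar P(\mathcal E)-1/4\big).
$$
If $R(\tilde f,B^s_{p,q}(A),0)\le\delta^2/8$, Markov's inequality gives $\bar P(\|\tilde f\|\ge\delta/2)\ge1/2$. Then $\EE_0\|\tilde f\|^2\ge c\delta^2N^{-rd}$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:trade}.}
If the conclusion fails, there is $x\in(0,1)$ with $r/(r+2(\beta-\kappa))<x<\rho/\kappa$. Take $d=(1-x)/2$. The first alternative of Theorem~\ref{th:low} fails for large $N$, since $x\kappa<\rho$. The second implies $x\kappa+r(1-x)/2\ge x\beta$, which contradicts the choice of $x$. \hfill$\Box$

\subsection{Proofs of the Upper Bounds}

{\bf Proof of Lemma~\ref{lem:gram}.}
We first prove an inequality of Kac--Rice type (see Aza\"is and Wschebor, 2009, for the method). Let $z$ be a standard Gaussian vector of any dimension. Let $F$ be a map into $\RR^m$ whose components are polynomials of degree at most two, and put $\mathcal J=\det(F'F'^T)^{1/2}$. Then, for Borel sets $B$,
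\begin{equation}\label{area}
\EE\big[\mathcal J(z)\,\II(F(z)\in B)\big]\le C_m\operatorname{vol}(B).
\end{equation}
Take independent copies $z^0,\dots,z^m$ of $z$. For $\omega$ in the unit sphere of $\RR^{m+1}$, put $z(\omega)=\sum_i\omega_iz^i$ and $\Phi(\omega)=F(z(\omega))$. The derivatives of $z(\omega)$ along an orthonormal tangent frame are independent standard Gaussian vectors, independent of $z(\omega)$. Given $z(\omega)$, the absolute Jacobian of $\Phi$ therefore has mean $\mathcal J(z(\omega))$ times a positive constant depending only on $m$.

By B\'ezout's theorem, the system $\Phi(\omega)=y$, $\|\omega\|^2=1$ has at most $2^{m+1}$ nondegenerate solutions. By the area formula, the integral of the absolute Jacobian over $\Phi^{-1}(B)$ is at most $2^{m+1}\operatorname{vol}(B)$. Taking expectations gives \eqref{area}.

Now write $X_l=\EE X_l+S_lz_l$, with $S_l$ symmetric and $z=(z_l)$ standard Gaussian. Put $G_{ll'}=\ip{X_l}{X_{l'}}$ and
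$$
F=(G_{13}-G_{12},\ \dots,\ G_{1k}-G_{12},\ G_{23}-G_{12})\in\RR^{k-1}.
$$
On the event $\mathcal E$ of the lemma, $\|F\|_\infty\le3\lambda D$. The span of $\{S_lX_{l'}:l'\ne l\}$ is independent of $z_l$ and has dimension less than $k$. Let $\mathcal E'$ be the event that, for every $l$, the projection of $z_l$ on this span has norm at most $L$. Its complement has probability at most $Ce^{-L^2/4}$.

We bound $\mathcal J$ from below on $\mathcal E\cap\mathcal E'$. For a unit vector $\alpha$, write $\ip\alpha F=\sum_{l<l'}c_{ll'}G_{ll'}$, and set $c_{l'l}=c_{ll'}$. The coefficients sum to zero, and $c^*=\max|c_{ll'}|\ge k^{-1/2}$. With $\sigma_l=\sum_{l'\ne l}c_{ll'}$, the possibly nonzero coefficients are
$$
c_{23}=-\sigma_1,\quad c_{12}=\sigma_1+\sigma_2,\quad c_{13}=\sigma_1+\sigma_3,\quad c_{1l}=\sigma_l\ \ (l\ge4).
$$
So $|\sigma_l|\ge c^*/2$ for some $l$, which we fix. The gradient of $\ip\alpha F$ with respect to $z_l$ is $S_lv$, where $v=\sum_{l'\ne l}c_{ll'}X_{l'}$.

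On $\mathcal E$ we have $\|S_lz_l-X_1\|\le\|X_1\|/(8k)$, and hence $|\ip{S_lz_l}{X_{l'}}-\|X_1\|^2|\le\|X_1\|^2/(4k)$. On $\mathcal E\cap\mathcal E'$ it follows that
$$
L\|S_lv\|\ge|\ip{S_lz_l}{v}|\ge(|\sigma_l|-c^*/4)\|X_1\|^2\ge D^2/(4\sqrt k).
$$
Thus all $k-1$ singular values of $F'$ are at least $D^2/(4\sqrt kL)$. Applying \eqref{area} with $B=[-3\lambda D,3\lambda D]^{k-1}$ gives $\PP(\mathcal E\cap\mathcal E')\le C(L\lambda/D)^{k-1}$. \hfill$\Box$

\medskip
{\bf Preliminaries for Theorem~\ref{th:up}.}
A quantity is {\it negligible} if it is $O(N^{-c})$ for every $c$. We write $a\lesssim b$ if $a\le CL^Cb$ up to a negligible term, uniformly in $f$, the covariances, $d$ and $j$. Put $\eps=n_d^{-1/2}$ and $\lambda^*=L^2\eps$. Fix a set $I^*$ of $k$ channels with $d_l\le d$, and call them {\it good}.

The bias of $g_m(u_l)\hat f_m^{(l)}$ is the aliasing term $\sum_{i\ne0}g_{m+iN}(u_l)f_{m+iN}$. For $|m|\le N/2$ it involves only frequencies of modulus at least $N/2$. The frequencies of order $2^{j'}$ meet each residue class modulo $N$ at most $C2^{j'}/N$ times, so their contribution has $\ell^2$-norm at most $C(2^{j'}/N)^{1/2}2^{-j'(s^*+\nu)}$. Since $s^*+\nu>1/2$, the sum over $j'$ is $O(N^{-s^*-\nu})$. Hence, for large $N$,
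\begin{equation}\label{bias}
\|\EE X_{lj}-\theta_j\|\le N^{-1/2},\qquad \|\theta_j\|,\ \|\EE X_{lj}\|\le b_j:=C2^{-j(s^*+\nu)}.
\end{equation}
The bias of $(1+m)^{-\nu}\hat f_m^{(l)}$, $0\le m\le N/2$, is likewise at most $N^{-1/2}$.

By Parseval's identity and Assumptions A1 and A2, the variances of $(1+m)^{-\nu}\hat f_m^{(l)}$ and of $\ip{X_{lj}}U$, for unit vectors $U$, are $O(N^{2d_l-1})$. In particular, all moments of $\|X_{lj}\|$ grow at most polynomially in $N$, and $\PP(\|X_{lj}-\theta_j\|>N)$ is negligible. Events of negligible probability may therefore be ignored, and the dyadic sums below may be stopped after $O(L)$ terms.

Maximizing the density over the variance shows that any real Gaussian variable $Z$ satisfies
\begin{equation}\label{anti}
\PP(|Z|\le t)\le2t/|\EE Z|.
\end{equation}
Consequently, if $Z_1,Z_2,Z_3$ are independent Gaussian vectors with means within distance $t$ of $\theta$, then
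\begin{equation}\label{three}
\EE\big[\|Z_1-\theta\|^2\,\II(\|Z_2-Z_1\|\le t,\ \|Z_3-Z_1\|\le t)\big]\le16t^2 .
\end{equation}
Indeed, condition on $Z_1$ and suppose that $D=\|Z_1-\theta\|>2t$. Projecting on $Z_1-\theta$ and using \eqref{anti}, each of the two independent events has probability at most $4t/D$.

Fix a level $j$, and omit it from the notation. Fix also a set $I$ of $k$ channels and $\lambda\in\Lambda$ with $\lambda\le\lambda^*$. Let $X=X_{\min I}$ and $\tau=\tau_j(\lambda)$, and let $V$ and $h$ be given by Step~2 applied to $X$ and $\tau$. Put
$$
\mathcal A=\{\lambda_I\le\lambda\},\qquad \zeta=2(b+\lambda^*),\qquad
\mathcal R_j=\begin{cases}2^j\tau_j(\lambda^*)^2&\text{(general case)},\\ \eps^2+\sum_a\min\{\theta_a^2,\tau_j(\lambda^*)^2\}&\text{(stationary case)}.\end{cases}
$$

\begin{lemma}\label{lem:level}
Whether or not $I$ contains good channels,
\begin{align}
\EE\big[(\|V-\theta\|^2+h\tau^2)\,\II(\mathcal A)\big]&\lesssim\mathcal R_j,\label{LA}\\
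\EE\big[\|V\|^2\,\II(\mathcal A,\ \min\{\|V\|,h^{1/2}\tau\}\le\zeta)\big]&\lesssim b^2+2^{-2j\nu}\eps^{2\beta}.\label{LB}
\end{align}
\end{lemma}

\noindent{\bf Proof.}
Put $x=2^{j/2}\tau$ and $y=\min\{x,\zeta\}$. By \eqref{thr}, $x\ge\lambda$ and $2^{2j\nu}\lambda^r\le x^{r-2+2\beta}$. Since $r\ge2$ and $\beta\le1$,
\begin{equation}\label{key}
y^2(\lambda/x)^r\le\min\{\lambda^2,\ 2^{-2j\nu}y^{2\beta}\}\lesssim b^2+2^{-2j\nu}\eps^{2\beta}.
\end{equation}
The last step uses the first entry of the minimum if $b>\lambda^*$, and the second otherwise.

\smallskip
{\it The general case.} On $\mathcal A$, all $X_l$ with $l\in I$ lie within $2^{j/2}\lambda$ of $X$. Since $\|V-X\|\le x$ and $h\tau^2=x^2$, inequality \eqref{LA} follows from \eqref{three}.

If $V\ne0$, then $V=X$ and $\|X\|>x$. The indicator in \eqref{LB} then forces $x\le\zeta$, so that $y=x$. On $\mathcal A$ we also have $\|X_l-X\|\le\|X\|/L^3$ for $l\in I$. The event $\|V\|\le16kb$ contributes $O(b^2)$. For the rest, apply Lemma~\ref{lem:gram} with $D=2^i\max\{x,16kb\}$, $i\ge0$. Each range $D\le\|X\|\le2D$ contributes $\lesssim D^2(\lambda/D)^r\le x^2(\lambda/x)^r$. Now \eqref{key} gives \eqref{LB}.

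\smallskip
{\it The stationary case.} Let $w=\|X-\theta\|_\infty$. We claim that
\begin{equation}\label{tail}
\PP(\mathcal A,\ w\ge t)\lesssim\big(\lambda/(2^{j/2}t)\big)^r\qquad\text{for }t\ge\tau/2 .
\end{equation}
Let $I'=I\setminus\{\min I\}$. For $l\in I'$, let $Q_l$ be the quantity in Lemma~\ref{lem:toep} for the errors of channel $l$, with $C\lambda$ in place of $\lambda$. Conditioning on channel $\min I$ and using the first term in \eqref{disc} gives $\PP(\mathcal A)\le\prod_{l\in I'}Q_l$.

By the second term in \eqref{disc} and by \eqref{bias}, the event in \eqref{tail} implies $\|X_l-\EE X_l\|_\infty\ge t-2\lambda\ge t/2$ for each $l\in I'$. Its probability is therefore negligible unless, for each $l\in I'$, $Q_l>e^{-L^2}$ and some coordinate of $X_l$ has variance at least $t^2/(4L^2)$. In that situation Lemma~\ref{lem:toep} and $|\psi_{mja}|\le2^{-j/2}$ give
$$
t^2/(4L^2)\le C\lambda^2\big(L^2+L^72^{-j}/Q_l\big).
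$$
Since $t\ge L^3\lambda/2$, we obtain $Q_l\le CL^9\lambda^2/(2^jt^2)$. The product over $I'$ proves \eqref{tail}. Summing over dyadic values of $t$,
\begin{equation}\label{mom}
\EE\big[(w/\tau)^2\,\II(\mathcal A,\ w>\tau/2)\big]\lesssim(\lambda/x)^r.
\end{equation}

If $w\le\tau$, each $V_a$ lies between $0$ and $\theta_a$, and within $2\tau$ of $\theta_a$. Soft thresholding is $1$-Lipschitz, so in all cases
$$
|V_a-\theta_a|\le\min\{|\theta_a|,2\tau\}+(w-\tau)_+,\qquad |V_a|\le|\theta_a|+(w-\tau)_+ .
$$
Also $h\le\#\{a:|\theta_a|>\tau/2\}+2^j\II(w>\tau/2)$. Hence
$$
\|V-\theta\|^2+h\tau^2\le C\sum_a\min\{\theta_a^2,\tau^2\}+Cx^2(w/\tau)^2\,\II(w>\tau/2).
$$
Inequality \eqref{LA} follows from \eqref{mom}, because $x^2(\lambda/x)^r\le\lambda^2$.

For \eqref{LB} we may assume $\|V\|>2b$. Then $w>\tau$ and $\|V\|\le2h^{1/2}w\le2xw/\tau$. If either $\|V\|\le\zeta$ or $h^{1/2}\tau\le\zeta$, we also have $\|V\|\le2\zeta w/\tau$. Thus $\|V\|\le2yw/\tau$, and \eqref{mom} and \eqref{key} complete the proof. \hfill$\Box$

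\medskip\noindent
{\bf Proof of Theorem~\ref{th:up}.}
For $I=I^*$, each of the $O(N)$ terms in \eqref{disc} is the modulus of a Gaussian variable with mean $O(N^{-1/2})$ and variance $O(\eps^2)$. For the third term this holds conditionally on channel $l''$. Also, each vector $V$ above depends only on channel $\min I$. So, outside an event of negligible probability,
\begin{equation}\label{good}
\hat\lambda\le\lambda^*,\qquad |\ip{X_l}V|\le(b+\lambda^*)\|V\|\quad\text{for all good }l\ne\min I,
\end{equation}
simultaneously for all $j$, $I$ and $\lambda\le\lambda^*$. There are $O(L)$ pairs $(I,\lambda)$, and $(\hat I,\hat\lambda)=(I,\lambda)$ implies $\mathcal A$. It is enough, therefore, to bound the loss on $\mathcal A$, under \eqref{good}, for one pair. By \eqref{three}, the constant term of \eqref{est} contributes $\lesssim\eps^2$. At level $j$ we have two bounds.

\smallskip
{\it First bound.} Without a veto the loss is $\|V-\theta\|^2$, and with a veto it is $\|\theta\|^2$. The case $\|\theta\|\le4\max\{\|V-\theta\|,N^{-1/2}\}$ is covered by \eqref{LA}. Otherwise $U=V/\|V\|$ satisfies $\ip\theta U\ge\|\theta\|/2$, so $\ip{\EE X_l}U\ge\|\theta\|/4$ for every $l$. Given the channels in $I$, inequality \eqref{anti} bounds the probability that two other channels cause a veto by $Ch\tau^2/\|\theta\|^2$. By \eqref{LA}, the risk is $\lesssim\mathcal R_j$.

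\smallskip
{\it Second bound.} Suppose that $V\ne0$ is not vetoed. If two good channels lie outside $I$, one of them violates the inequality in Step~3, and \eqref{good} gives $h^{1/2}\tau\le\zeta$. Otherwise, since $k\ge3$, the set $I$ contains a good channel $l\ne\min I$. On $\mathcal A$ it satisfies $\ip{X_l}V\ge\|V\|^2/2$. In the general case this follows from $\|X_l-V\|\le\|V\|/L^3$. In the stationary case it follows from $\ip XV=\|V\|^2+\tau\|V\|_1$ and $\|X_l-X\|_\infty\le\tau$. Then \eqref{good} gives $\|V\|\le\zeta$. In either situation \eqref{LB} applies, and the risk is $\lesssim b^2+2^{-2j\nu}\eps^{2\beta}$.

\smallskip
The levels $j>J-2$ contribute $O(N^{-2s^*})=O(n_d^{-\kappa})$. Altogether,
\begin{equation}\label{total}
\EE\|\hat f_\beta-f\|^2\lesssim n_d^{-\beta}+n_d^{-\kappa}+\max_j\min\{2^{2j\nu}\mathcal R_j,\ 2^{-2js^*}\}.
\end{equation}
In both cases \eqref{thr} gives
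$$
2^{2j\nu}\mathcal R_j\lesssim2^{j(2\nu+1)}\eps^2+2^{2j\nu}\big(2^{2j\nu}\eps^r\big)^{2/(r-2+2\beta)} .
$$
Both terms increase with $j$. The first equals $2^{-2js^*}$ when $2^{j(s^*+\nu+1/2)}=\eps^{-1}$. The second does so when $2^{j(s^*+\nu)(r+2\beta-2\kappa)}=\eps^{-r}$. The values of $2^{-2js^*}$ at these two points yield \eqref{up}.

Finally, consider the stationary case with $\beta=1$ and $r\ge4\nu$. Only $p<2$ remains to be treated. Now $\tau_j(\lambda)=L^3\lambda$, and the definition of the Besov ball gives
$$
2^{2j\nu}\sum_a\min\{\theta_a^2,\eps^2\}\le C\min\big\{2^{j(2\nu+1)}\eps^2,\ 2^{-jps^*}(2^{j\nu}\eps)^{2-p},\ 2^{-2js^*}\big\}.
$$
Define $j_1\le j_2$ by $2^{j_1(s+\nu+1/2)}=2^{j_2(s^*+\nu)}=\eps^{-1}$. For $j\le j_1$ the first entry is at most $n_d^{-2s/(2s+2\nu+1)}$. For $j\ge j_2$ the third is at most $n_d^{-\kappa}$. The middle entry is monotone in $j$ and takes these two values at $j_1$ and $j_2$. Since also $\min\{2^{2j\nu}\eps^2,2^{-2js^*}\}\le n_d^{-\kappa}$, the right side of \eqref{total} is $\lesssim n_d^{-\rho_0}$. \hfill$\Box$

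\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}.}
For $p\ge2$, the right side of \eqref{front} equals $\min\{\rho_0,\ r\kappa/(r+2(\beta-\kappa))\}$. If \eqref{front} holds, then $\beta\le1$ and Theorem~\ref{th:up} applies.

Conversely, let $\rho$ be attainable. Then $\rho\le\rho_0$ by \eqref{bench}. Every ball contains $0$, so $R(\tilde f,\{0\},d)\le n_d^{-\beta+o(1)}$ for all $d$. If $\beta>\kappa$, Corollary~\ref{cor:trade} gives the remaining inequality. If $\beta\le\kappa$, it follows from $\rho_0\le\kappa$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:main}.}
Both conditions read $r\ge4\nu$, and both imply $k\ge3$. Sufficiency follows from Theorem~\ref{th:up} with $\beta=1$.

Suppose that full adaptation holds for $p\ge2$. Letting $s\to\infty$ shows that Corollary~\ref{cor:trade} applies with $\beta=1$. It gives $r>0$ and $s/(s+\nu+1/2)\le s/(s+\nu+2\nu/r)$, that is, $r\ge4\nu$.

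For the last claim in (b), take $p=1$ and $s=\nu+1/2$. Then $\rho_0=\kappa=1/2$, whereas Corollary~\ref{cor:trade} bounds the exponent by $r/(2r+2)<1/2$. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{AW} Aza\"is, J.-M. and Wschebor, M. (2009). {\it Level Sets and Extrema of Random Processes and Fields}. Wiley.
\bibitem{Bak} Bakushinskii, A.B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. {\it USSR Comput. Math. Math. Phys.} {\bf 24}, 181--182.
\bibitem{BR} Bauer, F. and Rei\ss, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. {\it Inverse Problems} {\bf 24}, 055009.
\bibitem{B18} Benhaddou, R. (2018). Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558.
\bibitem{B26} Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
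\bibitem{BKPS} Benhaddou, R., Kulik, R., Pensky, M. and Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} {\bf 148}, 1--19. arXiv:1305.0274.
\bibitem{BL} Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} {\bf 24}, 2524--2535.
\bibitem{CDKL} Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. {\it Proc. 25th ACM--SIAM SODA}, 511--522.
\bibitem{DP} De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} {\bf 33}, 293--306.
\bibitem{DKLP} Diakonikolas, I., Kane, D.M., Liu, S. and Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.
\bibitem{Gr} Grubbs, F.E. (1948). On estimating precision of measuring instruments and product variability. {\it J. Amer. Statist. Assoc.} {\bf 43}, 243--264.
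\bibitem{HJP} Harrach, B., Jahn, T. and Potthast, R. (2020). Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. {\it Numer. Math.} {\bf 145}, 581--603.
\bibitem{JKPR} Johnstone, I.M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\it J. R. Stat. Soc. B} {\bf 66}, 547--573.
\bibitem{KSW} Kulik, R., Sapatinas, T. and Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk $(1\le p<\infty)$. {\it Appl. Comput. Harmon. Anal.} {\bf 38}, 357--384.
\bibitem{Lep} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.
\bibitem{PS} Pensky, M. and Sapatinas, T. (2010). On convergence rates equivalency and sampling strategies in functional deconvolution models. {\it Ann. Statist.} {\bf 38}, 1793--1844.
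\end{thebibliography}

\end{document}
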